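\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem (informal)}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\CPCA}{CPCA}

\title{\bf Minimax Representation Learning with Blockwise Missingness and Weak Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
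Subject groups measured on different feature blocks can be embedded in a common space through an anchor block that they all share. Liu, Tian and Tang (2026) proposed Anchor Projected PCA (APPCA) for this task. They bounded its error when the signal in every group, and in the anchor, exceeds the spectral norm of the noise. We remove both conditions, improve the rate, and prove a matching minimax lower bound for designs made of one anchor and group-specific blocks. Our estimator divides the subjects into three folds before projecting, which makes the bias from unequal noise variances identifiable in the projected data. Under a mild balance condition, with $n\asymp p$ and an anchor of strength $p^\beta$, the error falls from $p^{-1/2}+p^{-\beta}$ to $p^{-1/2}+p^{-1/2-\beta}$. The complete-data rate is therefore reached for every $\beta\ge0$, and consistent recovery is possible exactly when $\beta>-1/2$. APPCA itself provably cannot attain this rate. We also treat patterns without a common anchor, with a bound in which groupwise errors are not amplified by alignment.
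\end{abstract}

\section{Introduction}

Data pooled from several sources rarely form a complete matrix. Hospitals record different variables, and single-cell platforms measure different modalities. To embed all subjects in one latent space, one must rely on the features that the sources have in common. These anchor features may carry far less signal than the source-specific ones, and a latent direction may be almost absent from some groups.

Liu, Tian and Tang \cite{LTT} introduced APPCA for this setting. It estimates a subspace within each group, projects the anchor onto these subspaces, and applies PCA to the result. Their main theorem \cite[Theorem 2]{LTT} shows that projection greatly reduces the cost of a weak anchor. It still requires the anchor to be strong enough for PCA on its own. Its bound also has a term linear in the number of anchor features, and no lower bound accompanies it.

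We show that the cost of a weak anchor can be much smaller. The linear term is a bias caused by unequal noise variances. In general it cannot be removed after the APPCA projection, because the projected data do not identify it. Our method, \emph{Folded APPCA}, keeps three copies of each groupwise subspace, supported on disjoint folds of subjects. This at most triples the projected dimension, and the bias can then be estimated from products between folds. We obtain four results.
\begin{enumerate}
\item Theorem~\ref{thm:main} bounds the error with no signal-to-noise condition. It removes a factor $r^2$, where $r$ is the rank, from the bound of \cite{LTT}. When the folds are balanced, it also replaces the anchor size $q$ by $\sqrt{Grq}$, where $G$ is the number of groups.
\item Theorem~\ref{thm:minimax} shows that the resulting rate is minimax for an anchor plus group-specific blocks, with no logarithmic gap and with $r$ and $G$ allowed to grow.
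\item Proposition~\ref{prop:necessary} shows that APPCA really does incur the linear term, and that no method avoids it if the balance condition is simply dropped.
\item Theorem~\ref{thm:general} covers patterns with no common anchor.
\end{enumerate}

Section~\ref{sec:setup} gives the model and a case study. Section~\ref{sec:method} describes the estimators, and Section~\ref{sec:theory} states the guarantees. All proofs are in the Supplementary Material that follows the references.

\subsection{Related Work}

\noindent\textbf{Blockwise Missingness.}
The closest work is \cite{LTT}. From it we take the model, the two-stage design, the decomposition of the error by stage, and the use of independent data in the two stages. Other methods align locally estimated embeddings along chains \cite{ZT} or by global synchronization \cite{ZDK}. The theory in \cite{ZDK} treats alignment in ranks one and two and lower bounds for detection in rank one. We know of no earlier minimax rate for the problem of \cite{LTT}. Our last step for general patterns sums complementary projections, as in \cite{Jacobs,ZZ}.

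\medskip\noindent\textbf{PCA with Unequal Noise Variances.}
For a complete matrix, Cai and Zhang \cite{CZ} obtained optimal one-sided subspace rates. Our lower bound borrows their device of mixing over Gaussian loadings. HeteroPCA \cite{ZCW} imputes the corrupted entries of a Gram matrix. Later work removed the dependence on the condition number \cite{ZC1,LS} and, by thresholding, on the least singular value \cite{ZC2}. Like Zhou and Chen \cite{ZC1,ZC2}, we absorb the noise along the right singular space into the signal and set weak directions aside. Recovering diagonal blocks from off-diagonal ones is classical in factor analysis \cite{AR}, and gap-free projection bounds appear in \cite{LHZ}. Applied to the raw anchor, these methods pay for all $n$ subjects. Our correction takes place after projection and pays for at most $3Gr$ coordinates.

\subsection{Notation}
We write $\|M\|$, $\|M\|_F$ and $\sigma_j(M)$ for the operator norm, Frobenius norm and $j$th largest singular value. The orthogonal projection onto the column space of $M$ is $P_M$, and $M_{\cS}$ denotes the rows indexed by $\cS$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal unless stated otherwise. Division of a positive number by zero gives $+\infty$.

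\section{Problem Setup}\label{sec:setup}

As in \cite{LTT}, let
\[
X=\Theta\Phi^\top+E=U\Lambda^\top+E,\qquad U=\Theta/\sqrt n\in\R^{n\times r},\quad \Lambda=\sqrt n\,\Phi ,
\]
normalized so that $U^\top U=I_r$. The entries of $E$ are independent and centered, with $\psi_2$-norm at most $\tau$. Their variances lie in an interval $[v_-,v_+]$ of length $\omega$. The interval $[0,\tau^2]$ is always valid.

\medskip\noindent\textbf{(1) Missingness.}
The subjects form disjoint groups $\cU_1,\dots,\cU_G$ of sizes $n_g\ge r$, and $U_g:=U_{\cU_g}$. Group $g$ is observed on a set $\cV_{(g)}$ of $p_g$ features. The anchor $\cT=\bigcap_g\cV_{(g)}$ has $q$ features.

\medskip\noindent\textbf{(2) Signal Strengths.}
The relevant quantities are
\begin{equation}\label{eq:strength}
\lambda_0=\sigma_r(\Lambda_{\cT}),\qquad \lambda_g=\sigma_r(\Lambda_{\cV_{(g)}}),\qquad s_g=\sigma_r(U_g\Lambda_{\cV_{(g)}}^\top).
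\end{equation}
Each $\lambda$ that appears in a bound is assumed positive. We allow $s_g=0$.

\medskip
The loss of $\widehat\Theta\in\R^{n\times r}$ is the square of the normalized error used in \cite{LTT}:
\[
\ell(\widehat\Theta)=\frac1n\min_{H\in\R^{r\times r}}\|\widehat\Theta H-\Theta\|_F^2=\|(I-P_{\widehat\Theta})U\|_F^2 .
\]
In this notation, Theorem 2 of \cite{LTT} assumes independent data in the two stages, together with
\begin{equation}\label{eq:oldcond}
s_g\ge Cr\tau(\sqrt{n_g}+\sqrt{p_g})\ \text{ for all } g,\qquad \lambda_0\ge Cr^2\tau^2\sqrt G\max_g(\sqrt{n_g}+\sqrt{p_g}).
\end{equation}
It concludes that, with high probability,
\begin{equation}\label{eq:old}
\ell\lesssim r^5\left[\sum_{g}\frac{\tau^2n_g+\tau^4(n_g+p_g)^2/s_g^2}{\lambda_g^2}+\frac{\tau^2Gr}{\lambda_0^2}+\frac{\tau^4(Gr+q)^2}{\lambda_0^4}\right]+\frac{r\log^2n}{\lambda_0^2}.
\end{equation}

\subsection{A Motivating Case Study}
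Consider the $2\times3$ design of \cite{LTT}, with $r,\tau\asymp1$. Two groups of size of order $n$ share an anchor, and each has a private block. All blocks have of order $p$ features. Suppose $\sigma_r^2(\Phi_{\cV})$ is of order $p$ for each private block $\cV$ and of order $p^\beta$ for the anchor, and that $\sigma_r^2(\Theta_{\cU_g})\asymp n^\alpha$. We allow $0\le\alpha\le1$ and any $\beta\le1$.

For $n\asymp p$ and $\beta>0$, the bound \eqref{eq:old} gives $\sqrt\ell\lesssim p^{-1/2}+p^{-\beta}$. To see where the second term comes from, take $r=1$. The projected anchor then has two rows, and its expected Gram matrix is a rank-one matrix plus an unknown diagonal of size $p$. The single off-diagonal entry does not determine the ratio between the two rows of the signal. That ratio is exactly what alignment needs.

\subsection{Overview of the Proposed Approach}
With three folds, a rank-one signal Gram matrix $M$ with one row per fold satisfies $M_{11}=M_{12}M_{31}/M_{32}$. Its diagonal is therefore determined by entries that the noise does not bias. We use a stable matrix version of this identity. It needs each fold to carry a fixed share of the subject variation in every direction, which we call \emph{balance}.

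\begin{informal}
In the case study, if the folds are balanced in both groups, Folded APPCA satisfies
\[
\sqrt{\EE\ell}\ \lesssim\ \min\left\{1,\ \frac1{\sqrt p}+\frac1{\sqrt{np^\beta}}+\frac{\sqrt p}{np^\beta}\right\}.
\]
No estimator has a better rate uniformly over signals at least this strong.
\end{informal}

The exponent $\alpha$ does not appear. For $n\asymp p$ the comparison is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Anchor strength & Bound of \cite{LTT} & This paper (minimax)\\
\midrule
$1/2\le\beta\le1$ & $p^{-1/2}$ & $p^{-1/2}$\\
$0<\beta<1/2$ & $p^{-\beta}$ & $p^{-1/2}$\\
$-1/2<\beta\le0$ & no consistency guarantee & $p^{-1/2-\beta}$\\
$\beta\le-1/2$ & no consistency guarantee & $1$\\
\bottomrule
\end{tabular}
\end{center}
For $-1/2<\beta<0$, the anchor aligns the groups although $\lambda_0$ is polynomially smaller than the noise level $\sqrt n+\sqrt q$.

\section{Methodology}\label{sec:method}

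Partition the subjects into three folds, independently of the noise, and condition on this partition. For a matrix $M$ whose rows belong to folds, let $M_{[i]}$ be its rows in fold $i$. Call $M$ \emph{$\vartheta$-balanced} if
\[
M_{[i]}^\top M_{[i]}\succeq\vartheta\,M^\top M,\qquad i=1,2,3,
\]
and \emph{balanced} if $\vartheta=1/4$. Balance is preserved by right multiplication, so it places no restriction on conditioning. Random folds balance a matrix of rank at most $r$ with probability $1-\epsilon$ if its leverage scores are at most $c/\log(3r/\epsilon)$ (Lemma~\ref{lem:split}). If every $U_g$ is balanced, so is $U$.

\subsection{The Base Case: A Common Anchor}

Both stages use the following routine.

\medskip\noindent\textbf{Corrected PCA.}
Let $Y$ have $p$ columns and rows assigned to folds. Write $S=YY^\top$ and $S_{ij}=Y_{[i]}Y_{[j]}^\top$. For each cyclic permutation $(i,j,l)$ of $(1,2,3)$, solve the convex problem
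\begin{equation}\label{eq:reg}
\widehat L_i\in\operatorname*{argmin}_{\|L\|\le4}\|S_{ij}-LS_{lj}\|.
\end{equation}
Let $\widetilde D$ be block diagonal, with $i$th block the symmetric part of $S_{ii}-\widehat L_iS_{li}$. (A product through an empty block is zero.) Obtain $\widehat D$ by clipping the eigenvalues of $\widetilde D$ to $[v_-p,v_+p]$. The output $\CPCA(Y)$ consists of orthonormal eigenvectors for the $r$ largest eigenvalues of $S-\widehat D$.

\medskip\noindent\textbf{Algorithm 1 (Folded APPCA).}
Choose a set $\cJ\subseteq[G]$ of groups to project. The default is $\cJ=[G]$.
\begin{enumerate}
\item \emph{Stage 1.} For $g\in\cJ$, compute $\widehat U_g=\CPCA(X_{\cU_g,\cV_{(g)}})$.
\item \emph{Folding.} For $g\in\cJ$ and $i=1,2,3$, take an orthonormal basis of the column space of $(\widehat U_g)_{[i]}$ and pad it with zeros to length $n$. For $g\notin\cJ$, take the coordinate vectors of $\cU_g$. Let $W$ have all these vectors as its columns.
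\item \emph{Stage 2.} Compute $\widehat R=\CPCA(W^\top X_{\cdot,\cT})$ and return $\widehat\Theta=\sqrt n\,W\widehat R$.
\end{enumerate}
The columns of $W$ are orthonormal. Each is supported on one fold of one group, so the rows of $W^\top X_{\cdot,\cT}$ inherit the folds. The number of columns is at least $r$ and at most
\[
d=3r|\cJ|+\sum_{g\notin\cJ}n_g .
\]

\subsection{The General Case: Simultaneous Alignment}
Without a common anchor, let $\cS_1,\dots,\cS_K$ be unions of groups that cover all subjects. Suppose that all subjects in $\cS_k$ observe a set $\cT_k$ of $q_k$ features. These are the super-groups of \cite{LTT}, but we do not order them. Let $\Pi_k$ be the matrix that restricts a vector to $\cS_k$.

\medskip\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item Construct $W$ as above with $\cJ=[G]$. Let $W_k$ be its block of rows and columns belonging to $\cS_k$.
\item Compute $\widehat R_k=\CPCA(W_k^\top X_{\cS_k,\cT_k})$ and $\widehat\cL=\sum_k\Pi_k^\top(I-P_{W_k\widehat R_k})\Pi_k$.
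\item Let $\widehat R$ contain the bottom $r$ eigenvectors of $W^\top\widehat\cL W$, and return $\widehat\Theta=\sqrt n\,W\widehat R$.
\end{enumerate}

\section{Theoretical Results}\label{sec:theory}

Like the theorems of \cite{LTT}, our upper bounds are stated under the following convention.

\medskip\noindent\textbf{Condition (I).} The noise in the anchor data used after Stage 1 is independent of the data used in Stage 1.
\medskip

Supplement~\ref{app:split} gives ways to arrange this from a single data set. If features are split between the stages, then $\cV_{(g)}$ and $\cT$ denote the sets actually used. The minimax result, Theorem~\ref{thm:minimax}, concerns a single data set and does not assume (I).

\subsection{Estimation Error Bound for Algorithm 1}
Define
\[
\Psi(x,p,s,w)=\tau^2x+\min\{\eta,\eta^2/s^2\},\qquad\text{where }\eta=\tau^2\sqrt{xp}+wp .
\]
For a set $\cS$ of subjects, put $\omega(\cS)=0$ if $U_{\cS}$ is balanced and $\omega(\cS)=\omega$ otherwise. Write $\omega_g=\omega(\cU_g)$, $\omega_0=\omega([n])$, and
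\[
\delta_g(t)=\frac{\Psi(n_g+t,p_g,s_g,\omega_g)}{\lambda_g^2},\qquad \rho=\frac{\tau^2}{\lambda_0^2}+\frac{\tau^4q}{\lambda_0^4}.
\]

\noindent\textbf{Groupwise Recovery in Stage 1.}

\begin{theorem}\label{thm:local}
For each $g\in\cJ$ and $t\ge0$, with probability at least $1-4e^{-t}$,
\[
\|(I-P_{\widehat U_g})U_g\|^2\le C\delta_g(t).
\]
\end{theorem}

For a balanced group, $\delta_g(0)\le\tau^2(n_g+\sqrt{n_gp_g})/\lambda_g^2$, even if $U_g$ is rank deficient. The reason is that a direction too weak to be estimated also contributes little to $U_g$.

\medskip\noindent\textbf{Global Recovery in Stage 2.}

\begin{theorem}\label{thm:main}
Assume (I). For every $t\ge0$, with probability at least $1-4(G+1)e^{-t}$, Algorithm 1 satisfies
\begin{equation}\label{eq:main}
\frac{\ell(\widehat\Theta)}r\le\|(I-P_{\widehat\Theta})U\|^2\le C\left[\sum_{g\in\cJ}\delta_g(t)+(d+t)\rho+\frac{\omega_0^2q^2}{\lambda_0^4}\right].
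\end{equation}
The same bound holds in expectation with $t=0$. Both conclusions also hold for the original APPCA, with $\cJ=[G]$ and with $\omega_0,\dots,\omega_G$ all replaced by $\omega$.
\end{theorem}

\begin{remark}[Comparison with the earlier bound]
Take $\cJ=[G]$, $\omega=\tau^2$ and $t\asymp\log\min_gn_g$. Take also $\tau\asymp1$, since \eqref{eq:old} does not track $\tau$ in its last term. Under \eqref{eq:oldcond}, the bound \eqref{eq:main} implies \eqref{eq:old} with $r^5$ replaced by $r$ and $\log^2n$ by $\log n$. This needs no balance. If $U$ is balanced, the term $q^2/\lambda_0^4$ disappears as well. The alignment error in operator norm then vanishes once
\[
\lambda_0^2\gg\tau^2\bigl(Gr+\sqrt{Grq}\bigr),
\]
a threshold that does not involve the number of subjects.
\end{remark}

\subsection{Minimax Optimality}
Consider a \emph{star design}: $G\ge2$ and $\cV_{(g)}=\cT\cup\cP_g$, where $\cT,\cP_1,\dots,\cP_G$ are disjoint. With $m_g=|\cP_g|$, assume
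\begin{equation}\label{eq:sizes}
n_g\ge6r,\qquad \min(q,m_g)\ge C_1(r+\log G),\qquad q\le C_0m_g ,
\end{equation}
where $C_1$ is a large universal constant and $C_0$ is arbitrary. Fix folds that each contain at least $\lfloor n_g/3\rfloor$ subjects of every group $g$. Fix also $\cT'\subseteq\cT$ with $|\cT'|\ge q/2$.

In this subsection, $\lambda_0,\lambda_g>0$ and $s_g\ge0$ are given numbers with $\sum_gs_g^2/\lambda_g^2\le1$. This constraint reflects $\sum_gU_g^\top U_g=I$. Let $\cF$ be the class of pairs $(U,\Lambda)$ whose strengths \eqref{eq:strength} are at least these numbers. Let $\cF_{\rm bal}\subseteq\cF$ require also that every $U_g$ be balanced, and that the same lower bounds hold with $\cT'$ and $\cV_{(g)}\setminus\cT'$ in place of $\cT$ and $\cV_{(g)}$. Define
\[
h_g=\min\left\{\frac{\Psi(n_g,p_g,s_g,0)}{\lambda_g^2},\ n_g\rho\right\},\qquad
\mathcal R=r\min\Bigl\{1,\ \sum_{g=1}^Gh_g+Gr\rho\Bigr\}.
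\]

\begin{theorem}\label{thm:minimax}
For a star design satisfying \eqref{eq:sizes},
\[
\inf_{\widehat\Theta}\ \sup\ \EE\ell(\widehat\Theta)\asymp\mathcal R ,
\]
with constants depending only on $C_0$. The infimum is over possibly randomized estimators, and the supremum is over either of the following:
\begin{enumerate}
\item[(a)] $\cF$, with independent $N(0,\tau^2)$ noise;
\item[(b)] $\cF_{\rm bal}$ and all noise distributions allowed in Section~\ref{sec:setup}.
\end{enumerate}
\end{theorem}

\begin{remark}
The rate is attained by Algorithm 1, with $\cJ$ the set of groups for which the first term in $h_g$ is the smaller. Suppose that each group has $\lambda_g\ge\lambda_0$ and either $s_g^2\gtrsim\tau^2p_g$ or $p_g\lesssim n_g$. Then the default $\cJ=[G]$ is rate optimal, and $h_g\asymp\tau^2n_g/\lambda_g^2$ is the rate of least squares with known loadings. This covers \eqref{eq:oldcond}. It also gives the informal theorem, with $\cT'=\cT$, $\lambda_g^2\asymp np$, $s_g^2\asymp n^\alpha p$ and $\lambda_0^2\asymp np^\beta$.
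\end{remark}

The next result shows that the improvement requires both a new estimator and some condition such as balance.

\begin{proposition}\label{prop:necessary}
Let $G=2$.
\begin{enumerate}
\item[(a)] Let $r=1$, $n_1=n_2$ and $\Theta=(1,\dots,1)^\top$. Let the noise be $N(0,1)$ in group 1 and $N(0,2)$ in group 2. If (I) holds and $q\ge C(1+\lambda_0)$, then APPCA has $\ell\ge c\min\{1,q^2/\lambda_0^4\}$ with probability at least $0.9$.
\item[(b)] For a star design satisfying \eqref{eq:sizes}, the minimax risk over $\cF$, with independent Gaussian noise of unknown variances in $[v_-,v_+]$, is at least $cr\min\{1,\omega^2q^2/\lambda_0^4\}$.
\end{enumerate}
\end{proposition}

In the case study with $n\asymp p$ and $0<\beta<1/2$, part (a) gives an instance on which APPCA has $\sqrt\ell\gtrsim p^{-\beta}$, while Folded APPCA achieves $p^{-1/2}$.

\subsection{Estimation Error Bound for Algorithm 2}
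Let $\cL=\sum_k\Pi_k^\top(I-P_{U_{\cS_k}})\Pi_k$, so that $\cL U=0$. Let $\gamma$ be its $(r+1)$th smallest eigenvalue, and let $\nu$ be the largest number of super-groups containing one subject. If $\cS_k$ contains $G_k$ groups, put
\[
\xi_k(t)=\frac{\Psi\bigl(3G_kr+t,\ q_k,\ \sigma_r(U_{\cS_k}\Lambda_{\cT_k}^\top),\ \omega(\cS_k)\bigr)}{\sigma_r^2(\Lambda_{\cT_k})}.
\]

\begin{theorem}\label{thm:general}
Assume (I), let $t\ge0$, and suppose that for a small universal $c$ and every $k$,
\begin{equation}\label{eq:gencond}
\sum_{g:\,\cU_g\subseteq\cS_k}\delta_g(t)+\xi_k(t)\le c\,\frac\gamma\nu\,\sigma_r^2(U_{\cS_k}).
\end{equation}
Then with probability at least $1-4(G+K)e^{-t}$, Algorithm 2 satisfies
\[
\ell(\widehat\Theta)\le Cr\left[\sum_{g=1}^G\delta_g(t)+\frac1\gamma\sum_{k=1}^K\xi_k(t)\right].
\]
\end{theorem}

\begin{remark}
Take the chain $\cS_k=\cU_k\cup\cU_{k+1}$ with $U_g^\top U_g=I/G$. On vectors with blocks $\sqrt G\,U_gz_g$, the quadratic form of $\cL$ is $\frac12\sum_k\|z_k-z_{k+1}\|^2$. The orthogonal complement is invariant, and $\cL\succeq I$ there. Hence $\gamma=1-\cos(\pi/G)$. Our bound multiplies the alignment errors by $O(G^2)$ and leaves the groupwise errors unchanged. The squared bound of \cite[Theorem 3]{LTT} multiplies both by as much as $4^{G-2}$. Condition \eqref{eq:gencond} differs from the overlap condition there, and we do not claim that it is always weaker.
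\end{remark}

\subsection{A Gap-Free Reconstruction Bound}
The following deterministic inequality takes the place of the spectral slicing argument in \cite{LTT}.

\begin{proposition}\label{prop:det}
Let $Y=A+N$ have at least $r$ rows, where $A=AVV^\top$ and $V$ has $r$ orthonormal columns. Let $S'$ be symmetric with $\|S'-YVV^\top Y^\top\|\le\zeta$ for some $\zeta>0$. If $\widehat P$ projects onto eigenvectors for the $r$ largest eigenvalues of $S'$, then
\[
\|(I-\widehat P)A\|\le2\|NV\|+\min\left\{\sqrt{2\zeta},\ \frac{4\zeta}{\sigma_r(A)}\right\}.
\]
\end{proposition}

With $S'=YY^\top$ and $\zeta=\|N\|^2$, this yields Proposition 1 of \cite{LTT} without its factor $r^2$ or its signal condition.

\section{Discussion}
Once the groupwise subspaces are estimated, the anchor has only of order $Gr^2$ parameters left to determine. Theorem~\ref{thm:minimax} identifies the cost of this step as $Gr^2\rho$. Under balance, unknown noise variances change that cost by at most a constant factor.

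Some questions remain open. Our lower bound is for star designs, and further overlaps between groups may permit faster rates. The best choice of $\cJ$ depends on the signal strengths when a group has both $p_g\gg n_g$ and $s_g^2\ll\tau^2p_g$. Like \cite{LTT}, we do not analyze reuse of the same noisy entries in both stages. We have not studied the estimators numerically.

\appendix
\section*{Supplementary Material}

\section{Balance and Independence from One Data Set}\label{app:split}

\begin{lemma}\label{lem:split}
Let $M\ne0$ have rank at most $r$ and largest leverage score $\mu=\max_j(P_M)_{jj}$. Assign its rows independently and uniformly to two parts, or to three parts. With probability at least $1-3re^{-1/(96\mu)}$, every part $\cS$ satisfies $M_{\cS}^\top M_{\cS}\succeq\frac14M^\top M$.
\end{lemma}

\begin{proof}
We may replace $M$ by an orthonormal basis of its column space. Then $M_{\cS}^\top M_{\cS}$ is a sum of independent positive semidefinite matrices of norm at most $\mu$, and its mean is $aI$ with $a\in\{1/2,1/3\}$. For such a sum, the matrix Chernoff inequality \cite{Tropp} bounds the probability of an eigenvalue below $(1-\epsilon)a$ by $re^{-\epsilon^2a/(2\mu)}$. Take $\epsilon=1/4$ and sum over the parts.
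\end{proof}

\noindent\textbf{Feature Splitting.}
Give a set $\cT'\subseteq\cT$ to Stage 2 and $\cV_{(g)}\setminus\cT'$ to Stage 1. Then (I) holds. In the case study, $\cT'=\cT$ preserves the assumed signal strengths. In general, let $\cT'$ be a random half of $\cT$. On the event of Lemma~\ref{lem:split} for $M=\Lambda_{\cT}$, every strength in \eqref{eq:strength} drops by a factor of at most two. For Algorithm 2, halve every feature block in this way.

\medskip\noindent\textbf{Gaussian Splitting.}
If the noise is $N(0,\sigma^2)$ with $\sigma$ known, draw an independent matrix $Z$ of such noise. The observed parts of $X+Z$ and $X-Z$ are independent, with the same mean and with variance $2\sigma^2$. This is data fission \cite{fission}. It gives (I) with $\omega=0$ and with no condition on $\Lambda$.

\section{Reconstruction Bounds}

\subsection{Proof of Proposition~\ref{prop:det}}
Put $B=YV$, $Q=I-\widehat P$, $e=\|NV\|$ and $s=\sigma_r(A)$. Since $BB^\top$ is positive semidefinite of rank at most $r$, Weyl's inequality places all but the $r$ largest eigenvalues of $S'$ in $[-\zeta,\zeta]$. Thus $\|QS'\|\le\zeta$ and $\|QBB^\top\|\le2\zeta$. It follows that
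\[
\|QB\|^2\le2\zeta,\qquad \|QB\|\,\sigma_r(B)\le2\zeta .
\]
Also $\|QA\|=\|QAV\|\le e+\|QB\|$, which gives the bound with $\sqrt{2\zeta}$. For the other bound let $s>0$. If $s\ge2e$, then $\sigma_r(B)\ge s/2$ and $\|QB\|\le4\zeta/s$. If $s<2e$, then $\|QB\|\le\sqrt{2\zeta}\le s/2+\zeta/s\le e+\zeta/s$. \qed

\subsection{Analysis of Corrected PCA}
Throughout this subsection, $Y=A+N\in\R^{d\times p}$ with $r\le\min(d,p)$. The matrix $A$ is nonrandom of rank at most $r$, and $V$ contains its top $r$ right singular vectors. The noise is $N=W^\top E$, where $E$ is as in Section~\ref{sec:setup}. The matrix $W$ is nonrandom with orthonormal columns, each supported on one fold. Put
\[
D=\EE NN^\top,\qquad e=\|NV\|,\qquad z=\|NN^\top-D\|.
\]
Because $\EE EE^\top$ is diagonal, $D$ is block diagonal across folds and $v_-pI\preceq D\preceq v_+pI$. Because $Y(I-VV^\top)=N(I-VV^\top)$,
\begin{equation}\label{eq:gram}
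\|YY^\top-D-YVV^\top Y^\top\|=\|NN^\top-D-NVV^\top N^\top\|\le z+e^2 .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $t\ge0$ and $x=d+t$. With probability at least $1-4\exp(-t)$, both $e^2\le C\tau^2x$ and $z\le C\tau^2(x+\sqrt{xp})$.
\end{lemma}

\begin{proof}
We use standard facts from \cite[Chapters 2 and 4]{V}. A linear combination of the entries of $E$ with a unit coefficient vector has $\psi_2$-norm at most $C\tau$. For fixed unit vectors $y$ and $y'$, it follows that $|y^\top NVy'|\le C\tau\sqrt u$ with probability at least $1-2\exp(-u)$. The $p$ coordinates of $N^\top y$ are independent with $\psi_2$-norm at most $C\tau$. Bernstein's inequality therefore gives $|y^\top(NN^\top-D)y|\le C\tau^2(\sqrt{pu}+u)$ with the same probability. Each of $e$ and $z$ is at most twice the corresponding maximum over $1/4$-nets of the unit spheres, which have at most $9^d$ points each. Take $u=t+2d\log9$ and a union bound.
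\end{proof}

\begin{lemma}\label{lem:impute}
Always $\|\widehat D-D\|\le\omega p$. If $A$ is $1/9$-balanced, then also $\|\widehat D-D\|\le C(z+e^2)$.
\end{lemma}

\begin{proof}
Both matrices lie between $v_-pI$ and $v_+pI$, which gives the first claim.

For the second, split $V=(V_1,V_2)$, where $V_1$ corresponds to the singular values of $A$ exceeding $15e$. Put $B=YV_1$ and $M=BB^\top$, with $M=0$ if $V_1$ is empty. Since $\|YV_2\|\le16e$, \eqref{eq:gram} gives
\begin{equation}\label{eq:zprime}
\|S-D-M\|\le z':=z+257e^2 .
\end{equation}
The same bound holds for every block of $S-D-M$, and the off-diagonal blocks of $D$ vanish.

For any vector $y$, let $h=\|AV_1y\|$. Then $\|NV_1y\|\le h/15$, and balance gives $h/3\le\|A_{[i]}V_1y\|\le h$. Hence
\[
\tfrac4{15}h\le\|B_{[i]}y\|\le\tfrac{16}{15}h,\qquad i=1,2,3 .
\]
For any two folds, the map $B_{[j]}y\mapsto B_{[i]}y$ is therefore well defined and has norm at most $4$. Extending it by zero on the orthogonal complement gives $L_{ij}$ with $B_{[i]}=L_{ij}B_{[j]}$ and $\|L_{ij}\|\le4$.

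Now fix a cyclic permutation $(i,j,l)$. Since $M_{ij}=L_{il}M_{lj}$, the feasible point $L_{il}$ has objective at most $5z'$ in \eqref{eq:reg}. So does $\widehat L_i$, and hence $\|M_{ij}-\widehat L_iM_{lj}\|\le10z'$. The identity
\[
M_{ii}-\widehat L_iM_{li}=(M_{ij}-\widehat L_iM_{lj})L_{ij}^\top
\]
bounds the left side by $40z'$. Using \eqref{eq:zprime} once more gives $\|S_{ii}-\widehat L_iS_{li}-D_{ii}\|\le45z'$, so $\|\widetilde D-D\|\le45z'$. By Weyl's inequality, clipping moves each eigenvalue of $\widetilde D$ by at most $45z'$. Thus $\|\widehat D-D\|\le90z'$.
\end{proof}

\begin{lemma}\label{lem:cpca}
Let $\widehat R=\CPCA(Y)$. Put $w=0$ if $A$ is $1/9$-balanced and $w=\omega$ otherwise. With probability at least $1-4\exp(-t)$,
\[
\|(I-P_{\widehat R})A\|^2\le C\,\Psi(d+t,p,\sigma_r(A),w).
\]
If $\widehat R$ instead contains the top $r$ left singular vectors of $Y$, the bound holds with $w=\omega$ for any $W$ with orthonormal columns.
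\end{lemma}

\begin{proof}
Let $x=d+t$, $s=\sigma_r(A)$ and $\eta=\tau^2\sqrt{xp}+wp$. Take $S'=YY^\top-\widehat D$ in the first case and $S'=YY^\top-v_-pI$ in the second. In the second case $\|D-v_-pI\|\le\omega p$, and the folds play no role. By \eqref{eq:gram} and Lemmas~\ref{lem:conc} and~\ref{lem:impute}, Proposition~\ref{prop:det} applies with $\zeta=C(\tau^2x+\eta)$. It bounds the left side by $C(\tau^2x+\min\{\zeta,\zeta^2/s^2\})$. If $\eta\le\tau^2x$, this minimum is at most $C\tau^2x$. Otherwise it is at most $C\min\{\eta,\eta^2/s^2\}$.
\end{proof}

\section{Proofs of the Upper Bounds}
We repeatedly use $\|M\|\,\sigma_r(\Lambda_{\cV})\le\|M\Lambda_{\cV}^\top\|$ for matrices $M$ with $r$ columns.

\subsection{Proof of Theorem~\ref{thm:local}}
Apply Lemma~\ref{lem:cpca} with $W=I$ and $A=U_g\Lambda_{\cV_{(g)}}^\top$, which is balanced whenever $U_g$ is. Then divide by $\lambda_g^2$. \qed

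\subsection{Proof of Theorem~\ref{thm:main}}
Let $\bar U=W^\top U$. Since $P_{\widehat\Theta}=WP_{\widehat R}W^\top$,
\begin{equation}\label{eq:decomp}
\|(I-P_{\widehat\Theta})U\|^2\le\Delta_1+\Delta_2,\qquad \Delta_1=\|(I-WW^\top)U\|^2,\quad\Delta_2=\|(I-P_{\widehat R})\bar U\|^2 .
\end{equation}
The column space of $W$ contains each padded $\widehat U_g$ for $g\in\cJ$, and all coordinates of the other groups. Therefore
\begin{equation}\label{eq:delta1}
\Delta_1\le\sum_{g\in\cJ}\|(I-P_{\widehat U_g})U_g\|^2 .
\end{equation}

Condition on Stage 1. If $\Delta_1>1/8$, the left side of \eqref{eq:decomp} is at most $1\le8\Delta_1$. Suppose that $\Delta_1\le1/8$. Then $\bar U^\top\bar U\succeq\frac78I$, so $A=\bar U\Lambda_{\cT}^\top$ has $\sigma_r^2(A)\ge\frac78\lambda_0^2$. The projection $WW^\top$ is block diagonal across folds. If $U$ is balanced, this gives
\begin{equation}\label{eq:keepbal}
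\bar U_{[i]}^\top\bar U_{[i]}\succeq U_{[i]}^\top U_{[i]}-\Delta_1I\succeq\tfrac18U^\top U\succeq\tfrac18\bar U^\top\bar U,
\end{equation}
so $A$ is $1/9$-balanced. By (I), Lemma~\ref{lem:cpca} applies conditionally to $W^\top X_{\cdot,\cT}$. With conditional probability at least $1-4e^{-t}$,
\begin{equation}\label{eq:delta2}
\Delta_2\le\frac{C\,\Psi(d+t,q,\lambda_0,\omega_0)}{\lambda_0^2}\le C\left[(d+t)\rho+\frac{\omega_0^2q^2}{\lambda_0^4}\right].
\end{equation}

In both cases the squared operator error is at most $8\Delta_1+\Delta_2\mathbf 1\{\Delta_1\le1/8\}$. Combining \eqref{eq:delta1}, Theorem~\ref{thm:local} and \eqref{eq:delta2} with a union bound proves \eqref{eq:main}. For the expectation, note that $\Psi(x+t,p,s,w)\le(1+t)\Psi(x,p,s,w)$ when $x\ge1$. Integrate the tail of each summand in \eqref{eq:delta1}, and of $\Delta_2\mathbf 1\{\Delta_1\le1/8\}$, separately.

APPCA uses the ordinary SVD in both stages, with $W=\diag(\widehat U_1,\dots,\widehat U_G)$. The same proof applies with the second part of Lemma~\ref{lem:cpca}, and \eqref{eq:keepbal} is not needed. \qed

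\subsection{Proof of Theorem~\ref{thm:general}}
Work on the event that Theorem~\ref{thm:local} holds for all groups, and put $\bar U_k=W_k^\top U_{\cS_k}$. Since $\gamma\le\nu$, condition \eqref{eq:gencond} gives $\|(I-W_kW_k^\top)U_{\cS_k}\|^2\le\sigma_r^2(U_{\cS_k})/8$. Hence $\bar U_k^\top\bar U_k\succeq\frac78U_{\cS_k}^\top U_{\cS_k}$. As in \eqref{eq:keepbal}, $\bar U_k$ is $1/8$-balanced if $U_{\cS_k}$ is balanced. By Lemma~\ref{lem:cpca}, outside a further event of probability $4Ke^{-t}$,
\begin{equation}\label{eq:xik}
\|(I-P_{\widehat R_k})\bar U_k\|^2\le C\xi_k(t)\quad\text{for all }k .
\end{equation}

Two projections of equal rank satisfy $\|P'-P\|=\|(I-P')P\|$. Applying \eqref{eq:decomp} within $\cS_k$ and then \eqref{eq:gencond}, we get
\[
\|P_{W_k\widehat R_k}-P_{U_{\cS_k}}\|^2\le\frac{\|(I-P_{W_k\widehat R_k})U_{\cS_k}\|^2}{\sigma_r^2(U_{\cS_k})}\le\frac\gamma{4\nu}.
\]
Since $\sum_k\|\Pi_kx\|^2\le\nu\|x\|^2$, Minkowski's inequality shows that every $x$ with $U^\top x=0$ satisfies
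\[
(x^\top\widehat\cL x)^{1/2}\ge(x^\top\cL x)^{1/2}-\tfrac12\sqrt\gamma\,\|x\|\ge\tfrac12\sqrt\gamma\,\|x\| .
\]
The subspace $\{y:U^\top Wy=0\}$ has codimension at most $r$. By the Courant--Fischer theorem, all but the $r$ smallest eigenvalues of $W^\top\widehat\cL W$ are at least $\gamma/4$. This matrix is positive semidefinite, so $W^\top\widehat\cL W\succeq\frac\gamma4(I-P_{\widehat R})$. Finally, $\Pi_kW\bar U=W_k\bar U_k$, and therefore
\[
\frac\gamma4\,\bar U^\top(I-P_{\widehat R})\bar U\preceq\bar U^\top W^\top\widehat\cL W\bar U=\sum_k\bar U_k^\top(I-P_{\widehat R_k})\bar U_k .
\]
By \eqref{eq:xik}, $\Delta_2\le C\gamma^{-1}\sum_k\xi_k(t)$. The result follows from \eqref{eq:decomp} and \eqref{eq:delta1}. \qed

\section{Proofs of Optimality}

\subsection{A Testing Reduction}
For $k\ge r$ there is a finite set $\cX_k\subset\R^{k\times r}$ with $|\cX_k|\ge16^{kr}$ and the following properties. Every member has norm at most $1$, and all its $r\times r$ submatrices are invertible. Distinct members satisfy $\|\Omega-\Omega'\|_F^2\ge c_1r$.

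To see this, let $\Gamma$ be a standard Gaussian $k\times r$ matrix. Since $\EE\|\Gamma\|\le2\sqrt k$ \cite{DS}, the matrix $\Gamma/(4\sqrt k)$ meets the norm and invertibility requirements with probability at least $1/2$. By Anderson's inequality and a Chernoff bound, any Frobenius ball of squared radius $c_1r$ has probability at most
\[
\mathbb P(\chi^2_{kr}\le16c_1kr)\le(16ec_1)^{kr/2}\le32^{-kr}
\]
for small $c_1$. A maximal separated subset thus has at least $32^{kr}/2\ge16^{kr}$ members.

For $0\le\epsilon\le1/2$, define the matrix with orthonormal columns
\[
F_\epsilon(\Omega)=\begin{pmatrix}(I-\epsilon^2\Omega^\top\Omega)^{1/2}\\ \epsilon\Omega\end{pmatrix}.
\]
Since $\|F_\epsilon(\Omega)-F_\epsilon(0)\|_F^2\le2\epsilon^2r$, distinct members of $\cX_k$ satisfy
\begin{equation}\label{eq:F}
c_1\epsilon^2r\le\|F_\epsilon(\Omega)-F_\epsilon(\Omega')\|_F^2\le8\epsilon^2r .
\end{equation}

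\begin{lemma}\label{lem:fano}
Let $U$ be a fixed isometry applied to the stacked blocks $a_jF_{\epsilon_j}(\Omega_j)$, where $\sum_ja_j^2=1$ and $\Omega_j\in\cX_{k_j}$. Given $U$, draw $\Lambda$ so that $(U,\Lambda)\in\cF_{\rm bal}$ with probability at least $5/6$. Suppose that whenever only $\Omega_j$ is changed, the Kullback--Leibler divergence between the two marginal laws of the data is at most $k_jr\log2$. Then every estimator satisfies $\sup_{\cF_{\rm bal}}\EE\ell\ge cr\sum_ja_j^2\epsilon_j^2$.
\end{lemma}

\begin{proof}
Let $U^0$ be obtained by setting every $\Omega_j=0$. For members $U,U'$ of the family, $H=U^\top U^0$ and $H'=U'^\top U^0$ are symmetric and at least $I/2$. Hence
\[
\langle(P_U-P_{U'})U^0,\,U-U'\rangle=\tfrac12\tr\bigl[(H+H')(U-U')^\top(U-U')\bigr]\ge\tfrac12\|U-U'\|_F^2 ,
\]
and $\|P_U-P_{U'}\|_F\ge\frac12\|U-U'\|_F$.

Enlarging the column space of $\widehat\Theta$ cannot increase the loss, so assume it has rank $r$. Then $\ell=\frac12\|P_{\widehat\Theta}-P_U\|_F^2$. Let $(\widehat\Omega_j)$ index the member whose projection is nearest to $P_{\widehat\Theta}$. The triangle inequality and \eqref{eq:F} give
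\[
\ell\ge\frac{c_1r}{32}\,T,\qquad T=\sum_ja_j^2\epsilon_j^2\,\mathbf 1\{\widehat\Omega_j\ne\Omega_j\}.
\]

Draw the $\Omega_j$ independently and uniformly. Fano's inequality \cite{Yu} states that among $m$ equally likely hypotheses with pairwise divergences at most $\kappa$, any test errs with probability at least $1-(\kappa+\log2)/\log m$. Applied conditionally on the other coordinates, it gives $\mathbb P(\widehat\Omega_j\ne\Omega_j)\ge1/2$. With $T_*=\sum_ja_j^2\epsilon_j^2$, we have $T\le T_*$ and $\EE T\ge T_*/2$, so $\mathbb P(T\ge T_*/4)\ge1/3$. With probability at least $1/6$, this event occurs and $(U,\Lambda)\in\cF_{\rm bal}$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\noindent\textbf{Upper Bound.}
In (a), use Gaussian splitting, so that $\omega=0$. In (b), use feature splitting with $\cT'$, and note that all $\omega_g$ and $\omega_0$ vanish by balance. Take $\cJ=\{g:\Psi(n_g,p_g,s_g,0)/\lambda_g^2\le n_g\rho\}$. The bound of Theorem~\ref{thm:main} is nonincreasing in the signal strengths and nondecreasing in the feature counts. It gives $\EE\ell\le Cr(\sum_gh_g+Gr\rho)$, and $\ell\le r$ always.

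\medskip\noindent\textbf{Lower Bound: Preliminaries.}
The law $N(0,3\tau^2/8)$ has $\psi_2$-norm $\tau$, and a constant change in $\tau$ changes $\mathcal R$ by a constant factor. By scaling, it suffices to treat $\cF_{\rm bal}$ with $N(0,1)$ noise and $\tau=1$.

Let $J_g:\R^{\lfloor n_g/3\rfloor}\to\R^{n_g}$ be the isometry that places a copy of $x/\sqrt3$ in each fold and zeros elsewhere. Every matrix of the form $J_gM$ is balanced.

A standard Gaussian $m\times r$ matrix has $\sigma_r\ge\sqrt m-\sqrt r-u$ with probability at least $1-e^{-u^2/2}$ \cite{DS}. For $m\ge16r$, it therefore has $\sigma_r\ge\sqrt m/2$ with probability at least $1-e^{-m/32}$. Give $\Lambda_{\cT}$ independent $N(0,\kappa_0)$ entries, where $\kappa_0=16\lambda_0^2/q$. Give $\Lambda_{\cP_g}$ independent $N(0,16\lambda_g^2/m_g)$ entries. By \eqref{eq:sizes}, with probability at least $5/6$,
\begin{equation}\label{eq:good}
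\sigma_r(\Lambda_{\cT'})\ge\lambda_0,\qquad\sigma_r(\Lambda_{\cP_g})\ge2\lambda_g\ \text{ for all }g .
\end{equation}

For $F,F'$ with $r$ orthonormal columns, direct calculation gives
\begin{equation}\label{eq:KL}
\mathrm{KL}\bigl(N(0,I+\kappa P_F)\,\|\,N(0,I+\kappa P_{F'})\bigr)=\frac{\kappa^2\|P_F-P_{F'}\|_F^2}{4(1+\kappa)}\le\frac{\kappa^2}{1+\kappa}\|F-F'\|_F^2 .
\end{equation}
Marginally, the anchor columns are independent $N(0,I+\kappa_0P_U)$ vectors. Their total divergence between $U$ and $U'$ is thus at most
\begin{equation}\label{eq:KLanchor}
256\,\|U-U'\|_F^2/\rho .
\end{equation}

\noindent\textbf{Groupwise Term.}
Relabel the groups so that $h_1$ is smallest, and put $\theta=\min\{1,1/\sum_{g\ge2}h_g\}$. For $g\ge2$ and a small constant $c_2\le1/16$, define
\[
a_g^2=\tfrac14\bigl(\theta h_g+s_g^2/\lambda_g^2\bigr),\qquad a_g^2\epsilon_g^2=c_2\theta h_g .
\]
Then $\epsilon_g\le1/2$ and $\sum_{g\ge2}a_g^2\le1/2$. Set $a_1^2=1-\sum_{g\ge2}a_g^2$ and $\epsilon_1=0$. Let $U_g=a_gJ_gF_{\epsilon_g}(\Omega_g)$, with $k_g=\lfloor n_g/3\rfloor-r\ge\max(r,n_g/12)$. On the event \eqref{eq:good}, $\sigma_r(U_g\Lambda_{\cP_g}^\top)\ge2a_g\lambda_g\ge s_g$ for all $g$, so $(U,\Lambda)\in\cF_{\rm bal}$.

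Changing $\Omega_1$ has no effect. Changing $\Omega_g$ for $g\ge2$ affects only the anchor and the private block of group $g$, which are marginally independent. By \eqref{eq:F} and \eqref{eq:KLanchor}, the anchor contributes a divergence of at most $Cc_2rh_g/\rho\le Cc_2rn_g$.

Put $y=\theta h_g\lambda_g^2$. The private columns are independent $N(0,I+\kappa_gP_{U_g})$ vectors, where $\kappa_g=16a_g^2\lambda_g^2/m_g=4(y+s_g^2)/m_g$. By \eqref{eq:F} and \eqref{eq:KL}, they contribute at most
\[
8r\epsilon_g^2m_g\min(\kappa_g,\kappa_g^2)=128\,c_2r\,y\min(1,\kappa_g).
\]
The definition of $h_g$ gives $y\le n_g+\min\{\sqrt{n_gp_g},\,n_gp_g/s_g^2\}$. So either $y\le2n_g$, or $y$ is at most twice this minimum. In the latter case
\[
y\kappa_g=\frac{4(y^2+ys_g^2)}{m_g}\le\frac{24n_gp_g}{m_g}\le24(1+C_0)n_g .
\]
For $c_2$ small in terms of $C_0$, the total divergence is at most $k_gr\log2$. Lemma~\ref{lem:fano} gives a risk of at least
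\begin{equation}\label{eq:lb1}
cr\,\theta\sum_{g\ge2}h_g\ge\frac{cr}2\min\Bigl\{1,\sum_{g=1}^Gh_g\Bigr\}.
\end{equation}

\noindent\textbf{Alignment Term.}
Take $k=(G-1)r$ and $\epsilon^2=c_2\min\{1,Gr\rho\}$. For $\Omega\in\cX_k$, cut $F_\epsilon(\Omega)$ into $r\times r$ blocks $H_1,\dots,H_G$. These are invertible and have norm at most $1$. Let $O_g$ be the first $r$ columns of $J_g$, and fix $Q_g\in\R^{m_g\times r}$ with orthonormal columns. Keep the Gaussian anchor loadings, and set
\begin{equation}\label{eq:private}
U_g=O_gH_g,\qquad\Lambda_{\cP_g}=\lambda_gQ_gH_g^{-\top}.
\end{equation}
Then $\sigma_r(\Lambda_{\cP_g})\ge\lambda_g$. The private signal $U_g\Lambda_{\cP_g}^\top=\lambda_gO_gQ_g^\top$ has $r$th singular value $\lambda_g\ge s_g$, so $(U,\Lambda)\in\cF_{\rm bal}$ with probability at least $5/6$.

The private signal does not depend on $\Omega$, so only the anchor contributes to the divergence. By \eqref{eq:F} and \eqref{eq:KLanchor}, its contribution is at most $Cc_2Gr^2\le kr\log2$ for small $c_2$. Lemma~\ref{lem:fano}, with a single block, gives a risk of at least $cr\min\{1,Gr\rho\}$. The larger of this and \eqref{eq:lb1} is at least $c\mathcal R$. \qed

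\subsection{Proof of Proposition~\ref{prop:necessary}}
(a) Condition on $W=\diag(\widehat U_1,\widehat U_2)$. Put $\bar U=W^\top U$ and $Y=W^\top X_{\cdot,\cT}$. By Lemma~\ref{lem:conc}, with probability at least $0.9$,
\[
YY^\top=\lambda_0^2\,\bar U\bar U^\top+q\diag(1,2)+Z,\qquad\|Z\|\le C'(\lambda_0+\sqrt q)\le q/8 .
\]
Let $y=(y_1,y_2)^\top$ be the top unit eigenvector, and put $y_\perp=(-y_2,y_1)^\top$. The estimate is spanned by $Wy$, and $Wy_\perp$ is a unit vector orthogonal to it. Hence $|y_\perp^\top\bar U|\le\sqrt\ell$. The identity $y_\perp^\top YY^\top y=0$ now gives
\[
q|y_1y_2|\le\lambda_0^2\sqrt\ell+q/8 .
\]
On group $g$, the vector $U$ has norm $1/\sqrt2$, while $P_{Wy}U$ has norm at most $|y_g|$. So $|y_g|\ge1/\sqrt2-\sqrt\ell$. Either $\sqrt\ell>1/5$, or $|y_1y_2|\ge1/4$ and $\sqrt\ell\ge q/(8\lambda_0^2)$.

\medskip
(b) Let $O_g$ now consist of the first $r$ coordinate vectors of group $g$. Put $\epsilon=\min\{1/2,\omega/\kappa_0\}$, $a=\sqrt{(1+\epsilon)/2}$ and $b=\sqrt{(1-\epsilon)/2}$. Use \eqref{eq:private} with $(H_1,H_2)=(aI,bI)$ for $U$ and $(H_1,H_2)=(bI,aI)$ for $U'$, and keep the Gaussian anchor loadings. Then
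\[
P_U-P_{U'}=\epsilon\diag(O_1O_1^\top,-O_2O_2^\top)
\]
is a diagonal matrix. Start with noise variance $v_-$ everywhere. Under $U$, add $\kappa_0\epsilon\le\omega$ to the anchor variances of the first $r$ subjects in group 2. Under $U'$, do the same in group 1. The two marginal laws of the data are then identical.

Since $\|P_U-P_{U'}\|_F^2=2r\epsilon^2$, every estimate has loss at least $r\epsilon^2/4$ for one of the two targets. Under one of the hypotheses, this loss is therefore incurred with probability at least $1/2$. The parameters lie outside $\cF$ with probability at most $1/6$, so the risk over $\cF$ is at least $r\epsilon^2/12$. \qed

\end{document}
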